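\documentclass[final]{siamltex}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bw}{\mathbf w}
\newcommand{\be}{\mathbf e}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bv}{\mathbf v}
\newcommand{\bu}{\mathbf u}
\newcommand{\bh}{\mathbf h}
\newcommand{\bg}{\mathbf g}
\newcommand{\br}{\mathbf r}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\ol}{\overline{\lambda}}
\newcommand{\ul}{\underline{\lambda}}

\begin{document}

\title{Worst-case basins of attraction of the modified Newton iteration for nonnegative $Z$-eigenpairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how small the set of successful initial vectors can be for the modified Newton iteration (MNI) of Guo, Lin and Liu. For every order $m\ge3$ and every $\varepsilon>0$, we construct an open set of positive two-dimensional tensors on which MNI fails from every initial vector at distance at least $\varepsilon$ from the unique nonnegative eigenvector. The Jacobian at the eigenpair is nonsingular, and the failure occurs for all shifts that the method allows. We then consider multilinear PageRank in dimension $n$, with fixed order $m\ge3$ and fixed damping factor $0<\alpha<1/(m-1)$. For both default shift rules in the literature, the worst-case radius of convergence in the $1$-norm has order $1/n$. The worst-case probability of convergence from a uniformly random initial vector is $n^{-(1/2+o(1))n}$ for the rule based on Newton's eigenvalue update, and $\exp(-\Theta(n\log n))$ for the rule that takes the largest allowed shift.
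\end{abstract}

\section{Introduction}
\label{sec1}

Let $\cA=(A_{i_1i_2\ldots i_m})$ be a nonnegative tensor of order $m\ge3$ and dimension $n$. It defines the homogeneous polynomial map
\begin{equation*}
F(\bx)=\cA\bx^{m-1}=\Bigl(\sum_{i_2,\ldots,i_m=1}^n A_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}\Bigr)_{1\le i\le n}.
\end{equation*}
Write $\be$ for the vector of ones and $\Delta=\{\bx\ge0:\be^T\bx=1\}$ for the simplex.

\begin{definition}[\protect\cite{Q05,CZ13}]
A pair $(\bx,\lambda)\in\Delta\times\mathbb R$ with $F(\bx)=\lambda\bx$ is a nonnegative $Z$-eigenpair of $\cA$, normalized in the $1$-norm.
\end{definition}

We simply call such a pair an eigenpair. We call it regular if the Jacobian of the system $\lambda\bx-F(\bx)=0$, $\be^T\bx-1=0$ is nonsingular there.

Guo, Lin and Liu \cite{GLL17} introduced a modified Newton iteration (MNI) that keeps all iterates positive, and proved that it converges locally and quadratically to every regular positive eigenpair. The main attraction of the method is its apparent global behavior. They suggest that it may succeed from any positive initial vector, and they report knowing no tensor for which it fails from the default vector $\be/n$. In particular, it solves a multilinear PageRank problem that is difficult for the methods of \cite{GLY15}.

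Later work has concentrated on eigenvectors with zero components, for which MNI is slow. Projected Newton iterations, with local quadratic convergence theorems, are given in \cite{BLLX21,GLL22}. Continuation methods are studied in \cite{KLL,MP}. We know of no published counterexample to the global convergence of MNI, and of no published estimate of its worst-case basin of attraction. The closest negative result known to us is the example of W\"achter and Biegler \cite{WB00}, in which a class of positivity preserving Newton methods for nonlinear programming fails on a well-posed problem.

In this paper we show that the convergence theory of MNI has to be local, and we measure how local. Section~\ref{sec2} describes the iteration. In Section~\ref{sec3} we show that, for positive tensors with $n=2$, the basin of a unique and regular eigenpair can have arbitrarily small diameter. As in \cite{WB00}, the argument applies to a class of methods. It allows all shifts permitted in MNI, shorter steps, and any way of restoring positivity.

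The other sections concern multilinear PageRank with damping factor $\alpha$. For $\alpha<1/(m-1)$ this problem is regarded as easy, since $F$ is a contraction of $\Delta$ \cite{GLY15}. In Section~\ref{sec4} we construct, for every $\alpha\in(0,1)$ and all large $n$, well-conditioned problems on which MNI with a default shift rule fails from $\be/n$ and from all but a superexponentially small fraction of the simplex. In Section~\ref{sec5} we prove convergence results for $\alpha<1/(m-1)$ which show that these examples are essentially the worst possible in that range. In particular, for the later of the two default shift rules, the worst-case expected number of uniformly random restarts is $n^{(1/2+o(1))n}$. Section~\ref{sec6} lists what remains open.

\section{Preliminaries}
\label{sec2}

Throughout, $d=m-1\ge2$, all norms are $1$-norms, and $\be_j$ is the $j$th unit vector. Inequalities, maxima and absolute values of vectors are entrywise, and $\by^{\pm}=\max(\pm\by,\mathbf 0)$. Let $J(\bx)$ be the Jacobian of $F$, so that $J(\bx)\bx=dF(\bx)$. For a positive $\bx\in\Delta$ let
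\begin{equation*}
\ul(\bx)=\min_i\frac{F_i(\bx)}{x_i},\qquad \ol(\bx)=\max_i\frac{F_i(\bx)}{x_i}.
\end{equation*}

A step of MNI from $\bx$ chooses a shift $\lambda\in[\ul(\bx),\ol(\bx)]$ for which $\lambda I-J(\bx)$ is nonsingular, and solves
\begin{equation}\label{eq:w}
(\lambda I-J(\bx))\bw=\bx .
\end{equation}
It keeps the positive part of $\bw$ if $\max_iw_i>-\min_iw_i$, and the negative part otherwise. The part kept is scaled to a vector $\bz\in\Delta$, and the next iterate is
\begin{equation}\label{eq:step}
\bx'=\frac{(d-1)\bx+\bz}{d}\ \ge\ \frac{\bx}{2}.
\end{equation}
The iterates and shifts are denoted by $\bx_k$ and $\lambda_k$. Initial vectors are always positive vectors in $\Delta$. We work in exact arithmetic without a stopping test, and say that MNI fails if $\bx_k$ does not converge to an eigenvector.

A transition probability tensor is a nonnegative tensor whose sums over the first index all equal $1$. A PageRank tensor with damping factor $\alpha\in(0,1)$ has the entries
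\begin{equation*}
A_{ii_2\ldots i_m}=\alpha P_{ii_2\ldots i_m}+(1-\alpha)v_i,
\end{equation*}
where $\cP$ is a transition probability tensor and $\bv\in\Delta$ \cite{GLY15}. For the rest of this section $\cA$ has this form. Then $F$ maps $\Delta$ into itself, every eigenpair has eigenvalue $1$, and $\ul\le1\le\ol$.

Let $G(\bx)$ be the Jacobian of $\alpha\cP\bx^d$. On $\Delta$ we have
\begin{equation*}
G\ge0,\qquad \be^TG=d\alpha\,\be^T,\qquad J=G+d(1-\alpha)\bv\be^T,\qquad \be^TJ=d\,\be^T .
\end{equation*}
Thus the shift $d$ is excluded, and $\be^T\bw=1/(\lambda-d)$. We call a shift admissible if $1\le\lambda\le\ol(\bx)$ and $\lambda\ne d$. For the tensors in Sections~\ref{sec4} and~\ref{sec5}, every admissible shift gives a nonsingular system \eqref{eq:w}.

Two default shift rules have been used. The preprint \cite{GLL17} takes the upper end of the interval. The journal version, as described in \cite[Section~2]{GLL22}, does so in the first step only. It then takes the point of the interval nearest to Newton's eigenvalue update $(\lambda-1/\be^T\bw)/d$, and this update equals $1$ for a PageRank tensor. The two rules are therefore:
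\begin{itemize}
\item[(R1)] $\lambda_k=\ol(\bx_k)$ for all $k$;
\item[(R2)] $\lambda_0=\ol(\bx_0)$, and $\lambda_k=1$ for $k\ge1$.
\end{itemize}
If a rule prescribes the value $d$, we replace it by an arbitrary fixed number in $[1,d)$.

It is convenient to work with
\begin{equation*}
\by=(\lambda-d)\bw,\qquad \widehat{\bx}=\frac{(d-1)\bx+\by}{d}.
\end{equation*}
Then $\be^T\by=1$, and \eqref{eq:w} gives
\begin{equation}\label{eq:y}
(\lambda I-G)\by=(\lambda-d)\bx+d(1-\alpha)\bv,\qquad
(\lambda I-G)(\widehat{\bx}-\bx)=F(\bx)-\bx .
\end{equation}
We call a step forward if $\bz=\by^+/\|\by^+\|$, and reversed if $\bz=\by^-/\|\by^-\|$. It is forward when $\max_iy_i>-\min_iy_i$ and reversed when $\max_iy_i<-\min_iy_i$.

\begin{lemma}\label{lem:basic}
For a PageRank tensor and admissible shifts, the following hold.
\begin{enumerate}
\item If $\min_iy_i>-1/n$, the step is forward.
\item If $\lambda>d$, then $\by>0$ and $\bx'=\widehat{\bx}\ge(1-1/\lambda)\bx$.
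\item Along every infinite run, $\sum_k1/\lambda_k=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from $\max_iy_i\ge1/n$. If $\lambda>d$, the Neumann series for $(\lambda I-J)^{-1}$ gives $\by\ge(1-d/\lambda)\bx$, which proves the second. Suppose that the series in the third claim converges. Then $\lambda_k\to\infty$, and by the second claim the entries of $\bx_k$ are bounded away from zero. So $\ol(\bx_k)$ is bounded, a contradiction.
\end{proof}

\section{Arbitrarily small basins in dimension two}
\label{sec3}

In this section we allow more freedom than MNI does. An iteration is of MNI type if each step has the form
\begin{equation*}
\bx'=(1-\theta)\bx+\theta\bz,\qquad 0\le\theta\le\tfrac12,\quad \bz\in\Delta,
\end{equation*}
where $\bw$ solves a nonsingular system \eqref{eq:w} with some $\lambda\le\ol(\bx)$, and $\bz=\bw/\be^T\bw$ whenever $\bw>0$ or $\bw<0$. Nothing else is assumed about the choice of $\lambda$, $\theta$ and $\bz$.

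Let $n=2$ and $\bx=[t,1-t]^T$. Put
\begin{equation*}
r_i=\frac{F_i(\bx)}{x_i},\qquad S=J_{12}\frac{x_2}{x_1}+J_{21}\frac{x_1}{x_2},\qquad V(t)=x_2F_1(\bx)-x_1F_2(\bx).
\end{equation*}
The zeros of $V$ in $[0,1]$ correspond to the eigenvectors. An eigenpair is regular if and only if $(\lambda I-J)[1,-1]^T$ and $\bx$ are linearly independent. The determinant of these two vectors is $-V'(t)$, so regular eigenpairs correspond to simple zeros.

When $r_1<r_2$, the normalized power method decreases $t$. The next lemma gives a condition under which MNI moves the other way.

\begin{lemma}\label{lem:barrier}
Suppose that, at a positive $\bx\in\Delta$,
\begin{equation}\label{eq:barrier}
r_1<r_2\quad\text{and}\quad dr_1-r_2-S>0 .
\end{equation}
Then every step of MNI type from $\bx$ satisfies $x_1'\ge x_1$.
\end{lemma}

\begin{proof}
From $J\bx=dF$ we get $J_{11}=dr_1-J_{12}x_2/x_1$ and $J_{22}=dr_2-J_{21}x_1/x_2$. By Cramer's rule, $\bw$ is a nonzero multiple of
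\begin{equation*}
\bigl[\,x_1(dr_2-\lambda-S),\ x_2(dr_1-\lambda-S)\,\bigr]^T .
\end{equation*}
Since $\lambda\le r_2$, we have $dr_2-\lambda-S>dr_1-\lambda-S>0$. Hence $\bz=\bw/\be^T\bw$ and $z_1/z_2>x_1/x_2$.
\end{proof}

A step can at most halve $t$. So the iteration cannot cross an interval $[t_0,2t_0]$ on which \eqref{eq:barrier} holds, and an eigenvector can be hidden behind such an interval.

\begin{lemma}\label{lem:perturb}
Let $\cA_0$ be a nonnegative tensor with $V(0)=0$, $V'(0)<0$ and $V<0$ on $(0,1]$. Suppose that \eqref{eq:barrier} holds for $t\in[t_0,2t_0]$, where $0<t_0<1/2$. Then every positive tensor sufficiently close to $\cA_0$ has exactly one eigenpair $(\bx_*,\lambda_*)$. This pair is positive and regular, and $(\bx_*)_1<t_0$. The set $\{x_1\ge t_0\}$ is invariant under all steps of MNI type.
\end{lemma}

\begin{proof}
Choose $t_1\in(0,t_0)$ with $V'<0$ on $[0,t_1]$. This inequality, the inequality $V<0$ on $[t_1,1]$, and \eqref{eq:barrier} on $[t_0,2t_0]$ all persist under small perturbations. A positive tensor has $V(0)>0$. So the perturbed $V$ has a single zero, which is simple and lies in $(0,t_1)$. Invariance follows from Lemma~\ref{lem:barrier} if $x_1\le2t_0$, and from $x_1'\ge x_1/2$ otherwise.
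\end{proof}

\begin{theorem}\label{thm:two}
Let $m\ge3$ and $\varepsilon>0$. There is a nonempty open set of positive tensors of order $m$ and dimension $2$ with the following properties.
\begin{enumerate}
\item There is exactly one eigenpair $(\bx_*,\lambda_*)$, and it is positive and regular.
\item If $\|\bx_0-\bx_*\|\ge\varepsilon$, then no iteration of MNI type started at $\bx_0$ has $\bx_*$ as a limit point.
\end{enumerate}
If $m\ge4$ and $2/(m-1)<\alpha<1$, there are positive PageRank tensors with damping factor $\alpha$ that have both properties.
\end{theorem}

\begin{proof}
We verify the hypotheses of Lemma~\ref{lem:perturb} with $t_0=0.4\eta$ for all small $\eta>0$. This suffices, because $\|\bx_0-\bx_*\|\ge2t_0$ and $(\bx_*)_1<t_0$ imply $(\bx_0)_1\ge t_0$. We use the concave polynomial
\begin{equation*}
q(u)=-1+3.8u-3u^2 .
\end{equation*}
It is positive on $[0.4,0.8]$, since $q(0.4)=0.04$ and $q(0.8)=0.12$.

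For the first assertion, take a nonnegative tensor $\cA_0$ with
\begin{equation*}
F(\bx)=(x_1+x_2)^{d-2}\bigl[\,1.9\,x_1^2/\eta,\ \ x_2^2+x_1^2/\eta^2\,\bigr]^T .
\end{equation*}
On $\Delta$ we have $V=-x_1(x_2^2-1.9x_1x_2/\eta+x_1^2/\eta^2)$. The quadratic factor is positive definite, so $V$ satisfies the hypotheses, and $r_1<r_2$ on $(0,1)$. Set $t=\eta u$ and let $\eta\to0$. Uniformly for $u\in[0.4,0.8]$,
\begin{equation*}
r_1=1.9u,\qquad r_2\to1+u^2,\qquad S\to1.9(d-2)u+2u^2 .
\end{equation*}
Thus $dr_1-r_2-S\to q(u)>0$, as required.

For the second assertion $d\ge3$. Let $\kappa=\binom d3/d$ and
\begin{equation*}
b_0=0,\quad b_1=\frac{1-\kappa\eta^2}{d},\quad b_2=\frac2d+\frac{1.9\kappa\eta}{\binom d2},\quad b_j=\frac2d\quad(3\le j\le d).
\end{equation*}
Define $\cA_0$ by $A_{1i_2\ldots i_m}=b_j$ and $A_{2i_2\ldots i_m}=1-b_j$, where $j$ is the number of ones among $i_2,\ldots,i_m$. For small $\eta$ all $b_j$ lie in $[0,\alpha]$. Hence $\cA_0$ is a PageRank tensor, with $P_{1i_2\ldots i_m}=b_j/\alpha$ and $\bv=\be_2$. Now $V=F_1-t$, that is,
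\begin{align*}
V(t)={}&-\kappa t(1-t)^{d-3}\bigl(\eta^2(1-t)^2-1.9\eta t(1-t)+t^2\bigr)\\
&-\sum_{j=4}^d\frac{j-2}{d}\binom dj t^j(1-t)^{d-j}.
\end{align*}
Again $V$ satisfies the hypotheses. The eigenvalues of $J$ are $d$ and $1+V'$, its trace is $d(r_1+r_2)-S$, and $r_2=1-V/(1-t)$. Therefore, at $t=\eta u$,
\begin{equation*}
dr_1-r_2-S=V'+\frac{(d+1)V}{1-t}=\kappa\eta^2\bigl(q(u)+O(\eta)\bigr)>0 .
\end{equation*}
Replacing $\bv$ by a nearby positive vector in $\Delta$ completes the proof.
\end{proof}

\begin{example}
Take $m=3$ and $\eta=0.1$ in the first construction, so that
\begin{equation*}
A_{111}=19,\qquad A_{211}=100,\qquad A_{222}=1 .
\end{equation*}
Here $2r_1-r_2-S=x_2\,q(10x_1/x_2)$, which is positive for $0.04\le x_1\le0.08$. If the other five entries are positive and small enough, MNI fails from every initial vector with $x_1\ge0.04$.
\end{example}

\begin{remark}
The default vector $\be/n$ fails for some positive tensor of every order $m\ge3$ and every dimension $n\ge2$. Take a positive example above with $t_0\le1/n$, substitute $x_2+\cdots+x_n$ for its second variable, and divide $F_2$ equally among the last $n-1$ components. The iterates from $\be/n$ keep these components equal. Adding them up gives an iteration of MNI type in dimension two.
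\end{remark}

\section{Failure of MNI for multilinear PageRank}
\label{sec4}

The examples of Section~\ref{sec3} rely on a nearly double zero of $V$. In higher dimensions no near-degeneracy is needed, because reversed steps can undo the progress of the iteration. The mechanism is visible even when $F$ is constant on $\Delta$.

\begin{example}
Let $m=3$, $n=12$, and $F(\bx)=\bp=[1,\ldots,1,0]^T/11$ on $\Delta$. At $\bx=(1-t)\bp+t\be_{12}$ we have $\ol=1/(1-t)$, $y_{12}=(1-2/\lambda)t$, and $y_j=(1-y_{12})/11$ for $j<12$. If $1/6\le t\le1/3$, every admissible shift gives $-y_{12}\ge t(1-2t)\ge1/9$. The step is then reversed, and $t$ increases to $(1+t)/2$. By \eqref{eq:step}, a run on this segment that starts with $t\ge1/6$ keeps $t\ge1/6$.
\end{example}

We now build a positive tensor that drives nearly all initial vectors into a trap of this kind. Fix $\alpha\in(0,1)$, $\ell\in\{2,d\}$ and $1\le N\le n-2$. Split the indices into
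\begin{equation*}
C=\{1,\ldots,N\},\qquad B=\{N+1,\ldots,n-1\},\qquad \{n\},
\end{equation*}
and write $\beta=\beta(\bx)=\sum_{j\in B}x_j$ and $t=x_n$. For $\delta>0$ put $b=|B|\delta$, and define $\bp\in\Delta$ by
\begin{equation*}
p_j=\frac{1-b-\delta^2}{N}\quad(j\in C),\qquad p_j=\delta\quad(j\in B),\qquad p_n=\delta^2 .
\end{equation*}
In this section $\delta$ is sufficiently small in terms of $n$ and $d$, and the constants in $O(\delta)$ and $O(\delta^2)$ depend only on $n$ and $d$. In particular, $\delta\le p_j\le1/N$ for $j<n$.

Let the column $(P_{ii_2\ldots i_m})_{1\le i\le n}$ be $\be_n$ if $i_2,\ldots,i_{\ell+1}\in B$, and $\bp$ otherwise. With $\bv=\bp$ we get a positive PageRank tensor $\cA_\ell$, for which
\begin{equation}\label{eq:F}
F(\bx)=\bp+\alpha\beta^\ell(\be_n-\bp),\qquad \bx\in\Delta .
\end{equation}
An eigenvector satisfies $\beta=b(1-\alpha\beta^\ell)$. So it is unique, and $\bx_*=\bp+O(\delta^2)$.

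On the hyperplane $\be^T\bu=0$ the Jacobian acts as $\bu\mapsto\alpha\ell\beta^{\ell-1}\beta(\bu)(\be_n-\bp)$. This map has no positive eigenvalue, so all admissible shifts can be used. At $\bx_*$ its norm is $O(\delta)$, so the eigenpair is regular and well conditioned. In fact, two steps of the iteration $\bx\mapsto F(\bx)$ bring any $\bx\in\Delta$ within $O(\delta^2)$ of $\bx_*$.

For an admissible shift put $a=d/\lambda-1\le d-1$. Since $\be^T\by=1$,
\begin{equation*}
G\by=\alpha d\,\bp+\alpha\bigl(\ell\beta^{\ell-1}\beta(\by)+(d-\ell)\beta^\ell\bigr)(\be_n-\bp).
\end{equation*}
Solving \eqref{eq:y} therefore gives
\begin{equation}\label{eq:yexp}
\by=-a\bx+c\,\bp+\varphi\,\be_n,\quad c=\frac d\lambda-\varphi,\quad
\varphi=\frac{\alpha d\beta^{\ell-1}\bigl((\lambda-\ell)\beta+\ell b\bigr)}{\lambda(\lambda+\alpha\ell\beta^{\ell-1}b)} .
\end{equation}
We write $y_n=H-at$, where $H=\varphi+c\delta^2$. We also use
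\begin{equation*}
\zeta(\bx)=\min_{j<n}\frac{x_j}{p_j},\qquad W(\bx)=\sum_{j<n}(x_j-\zeta p_j)=1-t-\zeta(1-\delta^2).
\end{equation*}
The next two lemmas concern steps for which
\begin{equation}\label{eq:cases}
\ell=d\text{ and }\lambda\text{ is admissible},\qquad\text{or}\qquad \ell=2\text{ and }\lambda=1 .
\end{equation}

\begin{lemma}\label{lem:est}
Assume \eqref{eq:cases}.
\begin{enumerate}
\item If $\lambda>d$, then $\varphi\ge0$ and $c\ge0$.
\item If $\lambda<d$, then $c-a\zeta\ge1/2$. For $j<n$ we have $y_j\le d^2/N$ and
\begin{equation}\label{eq:neg}
y_j^-\le\bigl(a(x_j-\zeta p_j)-p_j/2\bigr)^+ .
\end{equation}
\item If $a\ge1/((d+1)n)$, then $H\le O(\delta^2)$. This applies to every reversed step.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\lambda>d$, then $\ell=d$, and \eqref{eq:yexp} gives $0\le\varphi\le d/\lambda$.

If $\lambda<d$, then $\lambda<\ell$, and \eqref{eq:yexp} gives $-da\le\varphi\le d^2b$. Hence $c=1+a-\varphi\le d^2$. Since $\zeta\le1/(1-\delta^2)$, we also have $c-a\zeta\ge1-O(\delta)$. The second claim now follows from $y_j=cp_j-ax_j$.

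Suppose that $a\ge1/((d+1)n)$. Then $\ell-\lambda\ge1/((d+1)n)$ in both cases of \eqref{eq:cases}. So $\varphi>0$ is possible only if $\beta=O(\delta)$, and then $\varphi\le d^2\beta b=O(\delta^2)$. Finally, a reversed step has $\lambda<d$ and $\min_iy_i\le-1/n$ by Lemma~\ref{lem:basic}. Since $\min_iy_i\ge-(d+1)a$, the assumption on $a$ holds for such a step.
\end{proof}

For $0<\gamma\le1$ define
\begin{equation*}
\tau=\frac{\alpha}{4d}\Bigl(\frac\gamma2\Bigr)^\ell\le\frac1{16d},\qquad
X(\bx)=\frac{\tau}{2\gamma}\sum_{j\in B}(x_j-\zeta p_j)+\frac\tau2\sum_{j\in C}(x_j-\zeta p_j).
\end{equation*}
The function $X$ is convex on $\Delta$ because $\zeta$ is concave, and $W\le2X/\tau$. We only use values of $\gamma$ for which
\begin{equation}\label{eq:gamma}
N\tau\ge10^4d,\qquad\text{that is,}\qquad \gamma\ge\gamma_0:=2\Bigl(\frac{4\cdot10^4d^2}{\alpha N}\Bigr)^{1/\ell}.
\end{equation}
Then $\gamma\ge\tau\ge1/n$, so one choice of $\delta$ works for all of them. The trap is
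\begin{equation*}
\Omega_\gamma=\{\bx\in\Delta:\ \bx>0,\ \ t\ge X(\bx),\ \ t\ge\tau/1000\}.
\end{equation*}

\begin{lemma}\label{lem:trap}
Under \eqref{eq:cases} and \eqref{eq:gamma}, $\bx\in\Omega_\gamma$ implies $\bx'\in\Omega_\gamma$.
\end{lemma}

\begin{proof}
We first show that $t'\ge X(\bx')$. If $\lambda>d$, then
\begin{equation}\label{eq:big}
\bx'=(1-1/\lambda)\bx+(c\,\bp+\varphi\,\be_n)/d .
\end{equation}
Thus $X(\bx')=(1-1/\lambda)X(\bx)\le(1-1/\lambda)t\le t'$.

Suppose that $\lambda<d$ and the step is forward. For $j<n$ we have $x_j'/p_j=f(x_j/p_j)$, where
\begin{equation*}
f(\xi)=\frac1d\Bigl((d-1)\xi+\frac{(c-a\xi)^+}{\|\by^+\|}\Bigr).
\end{equation*}
Since $0<a\le d-1$ and $\|\by^+\|\ge1$, the slopes of $f$ lie in $[0,(d-1)/d]$. So $\zeta(\bx')=f(\zeta(\bx))$ and $X(\bx')\le\frac{d-1}{d}X(\bx)\le\frac{d-1}{d}t\le t'$.

Suppose that the step is reversed, and let $\nu=\|\by^-\|$. By convexity it is enough to show $z_n\ge X(\bz)$. This is clear if $z_j=0$ for all $j<n$. Otherwise \eqref{eq:neg}, $p_j\ge\delta$ and Lemma~\ref{lem:est}(3) give
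\begin{equation*}
\nu X(\bz)\le aX(\bx)-\tau\delta/4\le at-H\le\nu z_n .
\end{equation*}

It remains to show $t'\ge\tau/1000$. By \eqref{eq:step} we may assume $t<\tau/500$. From $X(\bx)\le t$ we then get
\begin{equation*}
W\le1/250,\qquad \zeta\ge0.99,\qquad \beta\le\gamma/250+\zeta b\le3\gamma/500 .
\end{equation*}
We claim that $\lambda\le4/3$. Only the case $\ell=d$ needs proof. By \eqref{eq:F}, $F_j/x_j\le1/\zeta$ for $j<n$, and
\begin{equation*}
\frac{F_n}{t}\le\frac{1000(\delta^2+\alpha\beta^d)}{\tau}\le O(\delta^2)+4000d\Bigl(\frac6{500}\Bigr)^d\le O(\delta^2)+1.152 .
\end{equation*}
This proves the claim, and so $a\ge3d/4-1\ge d/4$. By Lemma~\ref{lem:est} and \eqref{eq:gamma},
\begin{equation*}
-y_n=at-H\ge\frac{at}2\ge\frac{d\tau}{8000}>\frac{d^2}{N}\ge\max_jy_j .
\end{equation*}
The step is therefore reversed. By \eqref{eq:neg}, $\nu\le|y_n|+aW$, so $z_n\ge(t/2)/(t/2+W)\ge t$. Hence $t'\ge t$.
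\end{proof}

\begin{lemma}\label{lem:enter}
Use {\rm(R1)} with $\ell=d$, or {\rm(R2)} with $\ell=2$. If $\beta(\bx_0)\ge2\gamma_0$, then there is $\gamma\in[\gamma_0,1]$ such that $\bx_k\in\Omega_\gamma$ for all large $k$.
\end{lemma}

\begin{proof}
Note that $X(\bx)\le\tau$ whenever $\beta(\bx)=\gamma$.

For (R2), let $\bx=\bx_1$ and $\gamma=\beta(\bx_1)$. Then $\gamma\ge\gamma_0$ by \eqref{eq:step}. In the step from $\bx_1$ we have $a=d-1$ and $\varphi=-\alpha d\gamma^2+O(\delta)=-16d^2\tau+O(\delta)$. Thus $-y_n\ge15d^2\tau>d^2/N$, and the step is reversed. With $\nu=\|\by^-\|$, \eqref{eq:neg} gives $\nu\le|y_n|+a$ and $\nu X(\bz)\le a\tau$. By convexity of $X$,
\begin{equation*}
d\nu\bigl(t'-X(\bx')\bigr)\ge|y_n|-a\tau(\nu+1)\ge|y_n|\Bigl(1-\frac1{16}-\frac1{15}\Bigr)>0 .
\end{equation*}
Also $t'\ge|y_n|/(d(|y_n|+d))\ge15\tau/(15d\tau+1)\ge\tau$. So $\bx_2\in\Omega_\gamma$, and Lemma~\ref{lem:trap} applies to all later steps.

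For (R1), let $\gamma=\beta(\bx_0)$, $t_k=(\bx_k)_n$ and $\pi_k=\prod_{i<k}(1-1/\lambda_i)$. Let $K$ be the first index with $\lambda_K\le2d$ or $\pi_K\le1/2$. It exists by Lemma~\ref{lem:basic}(3), and $\pi_K\ge3/8$. By \eqref{eq:big}, for $k\le K$,
\begin{equation*}
\beta(\bx_k)\ge\pi_k\gamma,\qquad X(\bx_k)\le\pi_k\tau .
\end{equation*}
By Lemma~\ref{lem:trap} it is enough to prove $t_K\ge\pi_K\tau$.

If $\pi_K>1/2$, then $\ol(\bx_K)\le2d$, and $t_K\ge F_n(\bx_K)/(2d)\ge\alpha(\gamma/2)^d/(2d)\ge\tau$. Now let $\pi_K\le1/2$. For $k<K$ we have $\lambda_k>2d$, so \eqref{eq:yexp} gives $\varphi/d\ge\alpha\beta(\bx_k)^d/(3\lambda_k)$. Using $\pi_k/\lambda_k=\pi_k-\pi_{k+1}$ and $\pi_k>1/2$, we obtain
\begin{equation*}
\frac{t_{k+1}}{\pi_{k+1}}-\frac{t_k}{\pi_k}\ge\frac{\alpha(\pi_k\gamma)^d}{3\lambda_k\pi_{k+1}}\ge\frac{4\alpha}3\Bigl(\frac\gamma2\Bigr)^d(\pi_k-\pi_{k+1}).
\end{equation*}
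Summation gives $t_K/\pi_K\ge\frac23\alpha(\gamma/2)^d\ge\tau$.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:fail}
Fix $m\ge3$ and $\alpha\in(0,1)$. For all large $n$, each of the following holds for some positive PageRank tensor of order $m$, dimension $n$ and damping factor $\alpha$ whose eigenpair is unique and regular.
\begin{enumerate}
\item MNI with {\rm(R2)} fails from $\be/n$. From a uniformly random $\bx_0\in\Delta$ it converges with probability at most $n^{-(1/2-o(1))n}$.
\item MNI with {\rm(R1)} fails from $\be/n$. From a uniformly random $\bx_0\in\Delta$ it converges with probability at most $n^{-(1/(m-1)-o(1))n}$.
\item There is an $\bx_0$ with $\|\bx_0-\bx_*\|\le21(m-1)/n$ from which MNI fails for every sequence of admissible shifts.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bx\in\Omega_\gamma$ and $\lambda\ge1$. Summing the entries of $\lambda\bx-F(\bx)$ over $B\cup\{n\}$ gives
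\begin{equation}\label{eq:res}
\|F(\bx)-\lambda\bx\|\ge t+\beta-\alpha\beta^\ell-O(\delta)\ge\tau/2000\ge5d/N .
\end{equation}
So a run that stays in $\Omega_\gamma$ fails.

Take $N=\lceil n/\log n\rceil$, with $\ell=2$ for the first claim and $\ell=d$ for the second. Then $\gamma_0=n^{-1/\ell+o(1)}$, while $\beta(\be/n)\to1$. By Lemma~\ref{lem:enter}, MNI fails from $\be/n$ for large $n$. For a uniform $\bx_0$, the variable $\beta(\bx_0)$ is distributed as the $|B|$th smallest of $n-1$ independent uniform numbers in $[0,1]$. A union bound gives
\begin{equation*}
\Pr\{\beta(\bx_0)<2\gamma_0\}\le2^n(2\gamma_0)^{n-N-1}=n^{-(1/\ell-o(1))n}.
\end{equation*}

For the third claim take $\ell=d$, $N=n-2$ and $\gamma=\gamma_0$, which is at most $1$ for large $n$. Let $s=\tau/1000=10d/N$ and $\bx_0=(1-s)\bp+s\be_n$. Then $X(\bx_0)=0$, so $\bx_0\in\Omega_\gamma$ and Lemma~\ref{lem:trap} applies. Moreover, $\|\bx_0-\bx_*\|\le2s+O(\delta^2)\le21d/n$.
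\end{proof}

\begin{remark}
By \eqref{eq:res}, the residuals in the trap exceed $5d/n$. The experiments in \cite{GLL17} normalize a random vector from the unit cube. The resulting density, relative to the uniform distribution on $\Delta$, is $1/(n!\,(\max_ix_i)^n)\le\exp(n)$. Hence the probability bounds of Theorem~\ref{thm:fail} hold for those initial vectors as well.
\end{remark}

\section{Matching convergence results}
\label{sec5}

In this section $\cA$ is any PageRank tensor with $\rho:=d\alpha<1$, and $L=2/(1-\rho)$. The map $F$ is a contraction of $\Delta$ with constant $\rho$, so there is a unique eigenvector $\bx_*$. It may have zero components. Since $J$ agrees with $G$ on the hyperplane $\be^T\bu=0$, all admissible shifts can be used. For $\lambda\ge1$ and $\bx,\bu\in\Delta$,
\begin{equation*}
\|(\lambda I-G(\bx))^{-1}\|\le\frac1{\lambda-\rho}\le\frac L{2\lambda},\qquad \|G(\bx)-G(\bu)\|\le d\,\|\bx-\bu\| .
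\end{equation*}
The last bound follows from multilinearity, which gives the constant $\alpha d(d-1)$.

Write $\bh=\bx-\bx_*$, $\widehat{\bh}=\widehat{\bx}-\bx_*$ and $G_*=G(\bx_*)$. By \eqref{eq:y} and Taylor's formula,
\begin{equation}\label{eq:err}
(\lambda I-G(\bx))\widehat{\bh}=(\lambda-1)\bh+\br,\qquad \|\br\|\le\tfrac d2\|\bh\|^2 .
\end{equation}
The resolvent identity turns this into
\begin{equation}\label{eq:err2}
\widehat{\bh}=(\lambda-1)(\lambda I-G_*)^{-1}\bh+\widetilde{\br},\qquad \|\widetilde{\br}\|\le dL\|\bh\|^2/\lambda .
\end{equation}
In particular, $\|\widehat{\bh}\|\le2\|\bh\|$ when $\|\bh\|\le1/(dL)$. We also have
\begin{equation}\label{eq:yerr}
\by=\bx_*+d\,\widehat{\bh}-(d-1)\bh .
\end{equation}

To handle the truncation of $\by$ we use a one-sided version of the standard norm adapted to a matrix. Let $\sigma=1-1/L$ and
\begin{equation*}
\cN(\bu)=\min\{\be^T\bg:\ \bg\ge\bu^+,\ G_*\bg\le\sigma\bg\}.
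\end{equation*}
The choice $\bg=\sum_{k\ge0}(G_*/\sigma)^k\bu^+$ shows that $\|\bu^+\|\le\cN(\bu)\le L\|\bu^+\|$. The function $\cN$ is monotone, subadditive and positively homogeneous. Since $\be^T\bh=0$, we have $\|\bh\|\le2\cN(\bh)\le L\|\bh\|$.

\begin{lemma}\label{lem:contract}
Let $\cN(\bh)\le\epsilon_0:=1/(8d^2L^3)$. A forward step with an admissible shift satisfies
\begin{equation*}
\bx'\le\max\Bigl(\widehat{\bx},\frac{d-1}d\bx\Bigr),\qquad
\cN(\bx'-\bx_*)\le\Bigl(1-\frac1{2dL\lambda}\Bigr)\cN(\bh).
\end{equation*}
\end{lemma}

\begin{proof}
The first inequality follows from $\bz\le\by^+$. Let $\bg$ attain $\cN(\bh)$. The Neumann series gives $(\lambda I-G_*)^{-1}\bh\le\bg/(\lambda-\sigma)$. So, by \eqref{eq:err2},
\begin{equation*}
\bx'-\bx_*\le\max\Bigl(\frac{\lambda-1}{\lambda-\sigma},\frac{d-1}d\Bigr)\bg+|\widetilde{\br}|\le\Bigl(1-\frac1{dL\lambda}\Bigr)\bg+|\widetilde{\br}| .
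\end{equation*}
Now apply $\cN$ and use $L\|\widetilde{\br}\|\le4dL^2\cN(\bh)^2/\lambda\le\cN(\bh)/(2dL\lambda)$.
\end{proof}

\begin{theorem}\label{thm:radius}
Let $\cA$ be a PageRank tensor with $d\alpha<1$. If
\begin{equation*}
\|\bx_0-\bx_*\|\le\frac{(1-d\alpha)^4}{64d^2\,n},
\end{equation*}
then MNI converges to $\bx_*$ for every sequence of admissible shifts.
\end{theorem}

\begin{proof}
The hypothesis gives $\cN(\bx_0-\bx_*)\le\epsilon_0/n$. Whenever $\cN(\bh)\le\epsilon_0/n$, \eqref{eq:yerr} shows that $\min_iy_i\ge-3d\|\bh\|\ge-6d\epsilon_0/n>-1/n$, so the step is forward. By induction, Lemma~\ref{lem:contract} applies to every step. Convergence follows from Lemma~\ref{lem:basic}(3).
\end{proof}

By Theorem~\ref{thm:fail}(3), the order $1/n$ of this radius cannot be improved.

\begin{remark}\label{rem:fix}
The factor $1/n$ is used only to exclude reversed steps. If MNI is changed so that it always takes $\bz=\by^+/\|\by^+\|$, then Theorem~\ref{thm:radius} holds without this factor. The changed method is still of MNI type, so Theorem~\ref{thm:two} still applies to it.
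\end{remark}

For $i=1,2$, let $\Pi_i(n)$ be the infimum, over all PageRank tensors of order $m$, dimension $n$ and damping factor $\alpha$, of the probability that MNI with rule (R$i$) converges from a uniformly random $\bx_0\in\Delta$.

\begin{theorem}\label{thm:main}
Fix $m\ge3$ and $0<\alpha<1/(m-1)$. As $n\to\infty$,
\begin{equation*}
\Pi_2(n)=n^{-(1/2+o(1))n},\qquad n^{-(1+o(1))n}\le\Pi_1(n)\le n^{-(1/(m-1)-o(1))n}.
\end{equation*}
The same holds if the infimum is restricted to positive tensors.
\end{theorem}

\begin{proof}
The upper bounds are in Theorem~\ref{thm:fail}. The set $(1-s)\bx_*+s\Delta$ has probability $s^{n-1}$ and lies within distance $2s$ of $\bx_*$. So Theorem~\ref{thm:radius} gives the lower bound for $\Pi_1$.

For $\Pi_2$ we need a larger set of initial vectors. Below $n$ is large, and all asymptotic estimates depend only on $m$ and $\alpha$. Put
\begin{equation*}
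s=\frac1{\sqrt n\,\log n},\qquad \bu=\frac1{d-1}\Bigl(d\,\bx_*+\frac{\be}{2n}\Bigr).
\end{equation*}

First consider a step with $\lambda=1$ from a point with $\bx\le\bu$ and $\cN(\bh)=O(s)$. By \eqref{eq:err2}, $\|\widehat{\bh}\|=O(s^2)=o(1/n)$. Hence $\widehat{\bx}\le\bu$, and all entries of $\by=d\,\bx_*-(d-1)\bx+d\,\widehat{\bh}$ exceed $-1/n$. The step is forward. By Lemma~\ref{lem:contract}, $\bx'\le\bu$ and $\cN$ decreases by a fixed factor. Thus (R2) converges from $\bx_0$ provided that $\|\bx_0-\bx_*\|=O(s)$, the first step is forward, and $\bx_1\le\bu$.

Call an index $j$ light if $(\bx_*)_j\le6ds$. We distinguish two cases.
\begin{itemize}
\item[(A)] There are a light $j$ and an $i\ne j$ with $(G_*)_{ji}>n^{-1/2}$. Let $\bx^\circ\in\Delta$ be obtained from $\bx_*$ by setting the $j$th entry to zero and normalizing.
\item[(B)] There is no such pair. Let $\bx^\circ=\bx_*$, and fix any $i\ne j$.
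\end{itemize}
We take $\bx_0=(1-s)\bx^\circ+s\bq$, where $\bq$ is a positive vector in $\Delta$ with
\begin{equation*}
q_i\ge1/n,\qquad q_j\le n^{-4},\qquad \max_lq_l\le n^{-1/2}.
\end{equation*}
For a uniform $\bq$, the first two conditions hold together with probability at least $(1-1/n)^{n-1}n^{-4}$. The third fails with probability at most $n(1-n^{-1/2})^{n-1}$. So these initial vectors have probability at least $s^{n-1}n^{-5}=n^{-(1/2+o(1))n}$. Each of them satisfies
\begin{equation}\label{eq:start}
\|\bx_0-\bx_*\|=O(s),\qquad \bx_0\le\frac d{d-1}\bx_*+o(1/n)\,\be\le\bu .
\end{equation}
It remains to examine the first step. Write $G=G(\bx_0)$ and $\lambda=\lambda_0$.

In case (A), $G_{ji}\ge n^{-1/2}/2$. Since $G\bx_0\le dF(\bx_0)$, we get $F_j(\bx_0)\ge G_{ji}s/(dn)\ge n^{-3}$. On the other hand $(\bx_0)_j\le n^{-4}$. So $\lambda\ge n>d$, the step is forward, and $\bx_1=\widehat{\bx}$. By \eqref{eq:y},
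\begin{equation*}
\|\bx_1-\bx_0\|\le\frac{\|F(\bx_0)-\bx_0\|}{n-1}=o(1/n).
\end{equation*}
With \eqref{eq:start} this gives $\bx_1\le\bu$.

In case (B), $\|\bh\|\le2s$ and $\|\widehat{\bh}\|\le4s$. If $l$ is not light, it follows that $\widehat x_l\le u_l$, and $y_l>0$ by \eqref{eq:yerr}. If $l$ is light, then $h_l=s(q_l-(\bx_*)_l)=o(1/n)$, and $G_{lk}\le n^{-1/2}+2ds$ for $k\ne l$. Row $l$ of \eqref{eq:err} reads
\begin{equation*}
(\lambda-G_{ll})\widehat h_l=(\lambda-1)h_l+\sum_{k\ne l}G_{lk}\widehat h_k+r_l=(\lambda-1)h_l+o(1/n).
\end{equation*}
Since $\lambda-G_{ll}\ge\max(\lambda-1,1-\rho)$, we get $\widehat h_l=o(1/n)$. Hence $\widehat x_l\le u_l$ and $y_l\ge-o(1/n)$. The step is forward, and $\bx_1\le\max(\widehat{\bx},\bx_0)\le\bu$.
\end{proof}

\section{Conclusion}
\label{sec6}

The local convergence theorem for MNI has no global counterpart, even for positive tensors with a unique and regular eigenpair. In dimension two the basin can be arbitrarily small, and neither other allowed shifts nor shorter steps help. For multilinear PageRank with fixed $0<\alpha<1/(m-1)$, the worst-case radius of convergence has order $1/n$ under admissible shifts, and the worst-case success probability under (R2) is $n^{-(1/2+o(1))n}$. In that range the dependence of the radius on $n$ comes from the way the sign of $\bw$ is chosen, and Remark~\ref{rem:fix} removes it.

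Our negative results do not cover the projected iterations of \cite{BLLX21,GLL22}, which need not satisfy \eqref{eq:step}. The examples of Section~\ref{sec4} use a nonuniform vector $\bv$, and their constants are large. We have not determined the exact exponent for (R1). Nor have we decided whether the basin can be arbitrarily small, in a fixed dimension, for every damping factor $\alpha>1/(m-1)$.

\end{document}
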